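# How Many Restarts Does Constrained Masked Diffusion Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial rejection sampling can be combined with a masked diffusion model to sample the data distribution conditioned on $m$ constraints. If each repair round contracts the expected number of selected constraints by a factor $\kappa$, and each repair is accepted with probability at least $\alpha$, a known restart procedure is exact with overhead $\alpha^{-O(\log m)}$. We show that this procedure is optimal in the worst case among all samplers with an exact denoiser. For fixed $\kappa,\alpha\in(0,1)$, the number of unmasking passes needed is $\Theta(m^\theta)$, where $\theta=\log\alpha/\log\kappa$. For fixed $\kappa$ and vanishing $\alpha$, it is $(m/\theta)^{(1+o(1))\theta}$ as long as $\theta=o(m)$. The lower bound allows any fixed total variation error below one. It holds for disjoint two-literal clauses that fail with probability at most $\kappa$ in every context. For four-symbol tokens and large fixed $\theta$, the exponent $\theta$ remains necessary when the denoiser is a polynomial-size circuit, assuming the randomized strong exponential time hypothesis.

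## 1 Introduction

A masked diffusion model can be asked to complete any partial assignment (Sahoo et al., 2024; Shi et al., 2024). This suggests a local way to enforce constraints: mask the variables near each violation and generate them again. For independent variables, partial rejection sampling (PRS) makes this idea exact and, under local-lemma conditions, fast (Guo et al., 2019). For such product distributions, the tractable range of violation probabilities is now known up to a constant factor (Liu et al., 2026; Jain et al., 2026; Achlioptas, 2026).

Anonymous (2026) extends PRS to the correlated distributions that diffusion models represent. That work separates two requirements. A *termination certificate* makes the set of constraints under repair shrink by a factor $\kappa$ per round in expectation. An *acceptance test* removes the bias caused by choosing the mask from the current sample, and restarts the whole run when it fails. If every test succeeds with probability at least $\alpha$, the output is exact after at most

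$$(L+1)\,\alpha^{-L},\qquad L=\frac{1+\log m}{1-\kappa},\tag{1}$$

expected rounds.

There is good reason to expect a better algorithm. A failed test discards all previous work, so (1) multiplies the losses of $\log m$ rounds. A sampler that backtracks might instead add them, at a cost polynomial in $m$ and $1/\alpha$. A sampler could also keep many particles, or query the denoiser on inputs that repair would never produce.

We prove that none of these options helps in the worst case. Two difficulties arise. First, a bias that is bounded in each round must be made to accumulate across all rounds at the largest permitted rate. Second, the bias must be hidden from an *exact* denoiser, which can reveal a perturbation of any size through any mask. We obtain the accumulation from a power-law weight on the number of violations. We hide it by cancelling its low-order marginals and placing its support near a codeword.

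The closest earlier lower bounds concern other settings. Gupta et al. (2024) prove cryptographic hardness of posterior sampling from approximate Gaussian diffusion scores. Broadrick et al. (2025) show that tractable marginals do not make exact inference under soft evidence tractable. Zhu & Lu (2026) prove lower bounds for reward-guided sampling with bounded per-step error, where the sampler can query only prefixes. None of these results imposes the two repair hypotheses above. Appendix E discusses further related work.

**Contributions.** Throughout, $\kappa$ is fixed, the denoiser is exact, and $\theta=\log\alpha/\log\kappa$.

- We show that every sampler needs $\Omega(m^\theta)$ unmasking passes in the worst case when $\alpha$ is fixed. In particular, no bound polynomial in $m$ and $1/\alpha$ is possible.
- We sharpen the analysis of the restart procedure to match. The bounds agree up to a constant factor for fixed $\alpha$. For vanishing $\alpha$ with $\theta=o(m)$, their logarithms are asymptotically equal.
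- We prove computational versions for explicit denoisers on four-symbol tokens. For large fixed $\theta$, time $m^{\theta-o(1)}$ is necessary under the randomized strong exponential time hypothesis. Sampling is NP-hard when $\alpha=\exp(-m^\eta)$, for any fixed $\eta>0$.

## 2 Background

### 2.1 Masked diffusion models

Let $p$ be a distribution on a finite product space $\Omega$. For a partial assignment $\xi$, write $p(\xi)$ for the mass of its completions. We use the same notation for signed measures. A call to the *exact denoiser* at $\xi$ returns $p(X_v=\cdot\mid\xi)$ for every masked variable $v$, or a null symbol if $p(\xi)=0$.

An *unmasking pass* starts from any partial assignment. It then alternates denoiser calls with revealing masked variables. The sampler chooses the variables and their values adaptively, but may not remask or change a visible value during the pass. By the chain rule, one pass can sample a block from its joint conditional distribution, or evaluate the conditional probability of given block values. A single call is also a pass, so our lower bounds apply to denoiser calls as well.

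### 2.2 Partial rejection sampling with restarts

Consider at most $m$ constraints, each with a nonempty scope of variables. Let $\mathcal F$ be the set of feasible assignments and assume $p(\mathcal F)>0$. The target is $p_{\mathcal F}=p(\cdot\mid\mathcal F)$. For a set $S$ of constraints, let $B_S$ be the union of their scopes. Let $E_S$ be the event that every constraint whose scope avoids $B_S$ is satisfied. Thus $E_\varnothing=\mathcal F\subseteq E_S$, and $E_S$ depends only on variables outside $B_S$.

The PRS rule assigns a *repair set* $\mathrm{Res}(x)$ of constraints to each assignment $x$. We need three of its properties (Guo et al., 2019; Anonymous, 2026, Lemmas A.1 and D.2). It is empty exactly when $x\in\mathcal F$. It equals the set of violated constraints when the scopes are disjoint. Finally, for all $R,S$ there is a $\{0,1\}$-valued function $f_{R,S}$ with

$$\mathbf 1\{x\in E_R\}\,\mathbf 1\{\mathrm{Res}(x)=S\}=f_{R,S}(x_{B_S})\,\mathbf 1\{x\in E_S\}.\tag{2}$$

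*Uncorrected repair* starts from $X_0\sim p$. In round $t$ it sets $R_t=\mathrm{Res}(X_t)$ and redraws the variables in $B_{R_t}$ from their joint conditional distribution under $p$. It stays fixed from the first time $\tau$ at which $R_\tau=\varnothing$.

An *envelope* is a family of functions with $0\le h_S(u)\le p(u\mid z)$ for all values $u$ on $B_S$ and all outside values $z$ of positive probability. For an infeasible $x=(u,z)$ with repair set $S$, put

$$\mathrm{acc}(x)=h_S(u)/p(u\mid z).$$

The *corrected sampler* of Anonymous (2026) performs each repair with probability $\mathrm{acc}(x)$. Otherwise it restarts from a fresh draw from $p$.

**Admissible instances.** Constraints, a distribution and an envelope form a *$(\kappa,\alpha)$-admissible instance* if

$$\mathbb E\big[\,|R_{t+1}|\;\big|\;R_t\big]\le\kappa|R_t|\quad\text{for all }t,\tag{C}$$

$$\mathrm{acc}(x)\ge\alpha\quad\text{for all infeasible }x\text{ with }p(x)>0.\tag{A}$$

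Condition (C) follows from the path certificate of Anonymous (2026, Theorem 3.1) with unit weights. For disjoint scopes the two coincide, since all paths have length zero.

## 3 The optimal restart overhead

A sampler is given the constraints and the envelope, has unlimited computation, and accesses $p$ through the denoiser. On every $(\kappa,\alpha)$-admissible instance with at most $m$ constraints, it must halt almost surely with output within total variation distance $\rho$ of $p_{\mathcal F}$. Let $Q_\rho(m,\kappa,\alpha)$ be the infimum, over such samplers, of the worst-case expected number of passes. Define

$$\theta=\frac{\log(1/\alpha)}{\log(1/\kappa)}.$$

**Theorem 3.1 (Optimal number of passes).** *Fix $\kappa,\alpha_0\in(0,1)$ and $\rho\in[0,1)$. There are constants $c\in(0,1/e]$, $C$ and $m_0$ such that, whenever $m\ge m_0$, $\alpha\le\alpha_0$ and $\theta\le cm$,*

$$\Big(\frac{cm}{\theta}\Big)^{\theta}\;\le\;Q_\rho(m,\kappa,\alpha)\;\le\;\Big(C\min\Big\{m,\ \frac m\theta\log\frac m\theta\Big\}\Big)^{\theta}.\tag{3}$$

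*The corrected sampler attains the upper bound with exact output. The lower bound holds already for distributions of full support on the Boolean cube and disjoint two-literal clauses, each violated with probability at most $\kappa$ given any values of the variables outside it.*

The theorem gives the following regimes.

| Acceptance bound | Worst-case expected passes |
|---|---|
| Fixed $\alpha$ | $\Theta(m^\theta)$ |
| $\alpha=1/m$ | $m^{(1+o(1))\log m/\log(1/\kappa)}$ |
| $\alpha\to0$ with $\theta=o(m)$ | $(m/\theta)^{(1+o(1))\theta}$ |
| None, with only (C) assumed | $e^{\Theta(m)}$ |

In the last row, the lower bound is (3) at $\theta=cm/e$, and the upper bound is Remark C.4. As a numerical example, take $\kappa=1/2$ and $\alpha=1/8$. Then (1) is about $m^{4.16}\log m$, while the true complexity is $\Theta(m^3)$.

### 3.1 A bias that accumulates across rounds

Suppose that disjoint clauses fail independently with probability $\varepsilon\approx\kappa$. Reweight an assignment with $t$ violations by roughly $1+(K/t)^\theta$, where $K$ is a small multiple of $m$. One repair round takes $t$ violations to about $\varepsilon t$. This changes the weight by a factor of at most about $\varepsilon^{-\theta}\approx1/\alpha$, which is what (A) permits. Between a typical assignment and a feasible one, however, the weight changes by a factor of order $m^\theta$.

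Now mix $N$ components, where $N$ is a small multiple of $m^\theta$, and reweight only one of them. That component has mass about $1/N$ under the data distribution, but it dominates the feasible set. A sampler has to find it.

### 3.2 Hiding the bias from an exact denoiser

Reweighting alone does not hide the component. It shifts the single-variable marginals by exponentially small amounts, and an exact denoiser can expose this shift in one call. We therefore add a second, exponentially small perturbation that cancels every marginal on up to a linear number of variables.

Larger partial assignments can still detect the perturbation. To limit what they reveal, we associate each component with a codeword. The codeword determines both the satisfying values and a *marked* half of the clauses. The whole perturbation is supported on assignments that violate few marked clauses. A large partial assignment is then compatible with the perturbations of only a bounded number of components. The marking is needed for queries that reveal only violated clauses, which look the same in every component.

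**Proposition 3.2 (A hidden bias).** *For every $\kappa\in(0,1)$ there are constants $\delta>0$ and $\Lambda\ge1$, and numbers $\beta=1+2^{-\Omega(n)}$, such that the following holds for all large $n$. Put $K=\lfloor\delta n\rfloor$. Let $\varepsilon\in[\kappa/2,\kappa]$ and $0<\vartheta\le K$. Let the integer $N$ and the real number $M$ satisfy*

$$1\le N\le M\le(1-\varepsilon^\vartheta)\prod_{j=1}^K\Big(1+\frac\vartheta j\Big).\tag{4}$$

*For $2n$ disjoint clauses, each the OR of two variables, there are feasible assignments $x^1,\dots,x^N$ and distributions $p_Y$ of full support, indexed by $Y\subseteq[N]$, with these properties.*

1. *For every nonempty set $S$ of clauses and all outside values $z$,*
$$\beta^{-1}\varepsilon^{|S|+\vartheta}\le p_Y(X_{B_S}=0\mid z)\le\beta\,\varepsilon^{|S|}.\tag{5}$$
2. *If $Y\ne\varnothing$, then $p_Y(\{x^y:y\in Y\}\mid\mathcal F)\ge1-N/M$.*
3. *Each partial assignment $\xi$ has a list $\mathcal L(\xi)\subseteq[N]$, and $y\in\mathcal L(x^y)$ for every $y$. The denoisers of $p_{\{y\}}$ and $p_\varnothing$ agree at $\xi$ unless $y\in\mathcal L(\xi)$. The lists along any one pass have a union of size at most $\Lambda$.*

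The first property gives admissibility. The second forces a sampler for $p_{\{y\}}$ to find $y$. The third says that a pass tests at most $\Lambda$ candidates, so $\Omega(N)$ passes are needed. Appendix A proves the proposition, and Appendix B deduces the lower bound.

### 3.3 A matching analysis of restarts

For fixed $\alpha$, an upper bound of $O(m^\theta\log m)$ follows by combining Theorem 4.1 and Corollary B.1 of Anonymous (2026). We remove the logarithm by comparing the length of an attempt with its success probability.

For small $\alpha$, paying $1/\alpha$ in every round is wasteful. We show that the final rounds cost at most the exponential of the entropy of their repair sets. It suffices to pay $1/\alpha$ per round only until about $\theta/\log(m/\theta)$ constraints remain. Appendix C gives both arguments.

## 4 Hardness for an explicit denoiser

A sampler might gain from inspecting the model instead of querying it. To study this, read the two bits of each clause as one token. There are now $m$ tokens over an alphabet of size four, and each constraint bans the symbol $00$ at one position.

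An *explicit instance* supplies a Boolean circuit that computes the exact token denoiser as rational numbers. It also supplies rationals $\bar h,\varepsilon$ that define the envelope $h_S(u)=\bar h\,\varepsilon^{|S|}\mathbf 1\{u=0\}$.

The randomized strong exponential time hypothesis (SETH) states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $\ell$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)\ell})$ (Impagliazzo & Paturi, 2001).

**Theorem 4.1 (Hardness with one banned symbol).** *There is an absolute constant $C_0$ such that the following holds for every rational $\kappa\in(0,1)$ and every $\eta>0$. Consider sampling within total variation distance $1/3$ of $p_{\mathcal F}$ on explicit $(\kappa,\alpha)$-admissible instances with circuits of size at most $m^{C_0}$.*

1. *Under randomized SETH, for every fixed $\alpha$ with $\theta>C_0$, no algorithm runs in expected time $O(m^{\theta-\eta})$.*
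2. *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm runs in expected polynomial time when $\alpha=\exp(-m^\eta)$.*

For fixed $\alpha$, the corrected sampler runs in expected time $m^{\theta+O(1)}$ on these instances. The first part therefore determines the time exponent up to an absolute additive constant.

The proof, in Appendix D, takes $Y$ to be the set of solutions of a formula. The denoiser can be computed without solving the formula, because each input depends only on a short list of candidate solutions. A list decoder finds them.

**Limitations.** Theorem 3.1 is tight for passes. For individual denoiser calls, the upper bound grows by a factor of the number of variables. Theorem 4.1 uses four-symbol tokens, and we do not claim it for Boolean tokens. Our hard distributions have long-range dependence among their satisfying values. They meet the acceptance hypothesis itself, but we make no claim under the stronger logit bounds that Anonymous (2026, Appendix D.5) offers as one way to verify it. All lower bounds are worst-case statements.

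## 5 Conclusion

Given only the contraction factor and the acceptance bound, restarting after a failed test is an optimal way to use an exact masked denoiser. The factor $\log m$ in the exponent reflects a bias that can accumulate over every scale of the number of violations, even when no two constraints overlap. Faster samplers therefore need further assumptions on the data distribution. It would be useful to know which of these assumptions trained models satisfy.

## A Constructing the hard distributions

This appendix proves Proposition 3.2. Fix a rational $\delta>0$ so small that

$$256\,\delta\le\kappa,\qquad 3\delta+32\delta\log_2\frac{e}{16\delta}\le\frac\kappa{16}.\tag{6}$$

Set

$$K=\lfloor\delta n\rfloor,\quad d=32K,\quad J=\lfloor\kappa n/8\rfloor,\quad \zeta=4\cdot2^{-\kappa n/16},\quad \beta=\frac{1+\zeta}{1-\zeta},\quad \Lambda=\lceil4/\delta\rceil.$$

For large $n$ we have $\delta n/2\le K<J$, $J+d\le\kappa n/4$ and $\zeta\le1/3$. Let $\varepsilon,\vartheta,N,M$ be as in the proposition. Since $\vartheta\le K$, condition (4) gives $M\le\binom{2K}{K}\le4^K$.

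### A.1 A weight on the number of violations

For integers $t\ge0$, define

$$g(t)=M\prod_{j=1}^t\frac{j}{j+\vartheta},\qquad G(t)=g(t)\,\mathbf 1\{t\le K\},\qquad w(t)=1+G(t).$$

These functions are nonincreasing. We have $G(0)=M$, and (4) gives $g(K)\le1-\varepsilon^\vartheta$.

**Lemma A.1 (Change of weight in one round).** *For all integers $t,s\ge0$ and $Z\sim\mathrm{Bin}(s,\varepsilon)$,*

$$w(t+s)\le\mathbb E\,w(t+Z)\le\varepsilon^{-\vartheta}\,w(t+s).$$

*Proof.* The first inequality follows from monotonicity. For the second, the beta integral gives $g(t)=M\vartheta\int_0^1(1-r)^tr^{\vartheta-1}\,dr$. Hence

$$\mathbb E\,g(t+Z)=M\vartheta\int_0^1(1-r)^t(1-\varepsilon r)^sr^{\vartheta-1}dr\le M\vartheta\int_0^1(1-\varepsilon r)^{t+s}r^{\vartheta-1}dr\le\varepsilon^{-\vartheta}g(t+s).$$

The last step substitutes $r'=\varepsilon r$ and extends the range of integration to $[0,1]$. Thus $\mathbb E\,w(t+Z)\le1+\varepsilon^{-\vartheta}g(t+s)$.

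If $t+s\le K$, this is at most $\varepsilon^{-\vartheta}w(t+s)$. If $t+s>K$, then $g(t+s)\le1-\varepsilon^\vartheta$, so it is at most $\varepsilon^{-\vartheta}=\varepsilon^{-\vartheta}w(t+s)$. □

### A.2 Cancelling the low-order moments

We next correct the weight at violation counts that are much more likely than counts below $K$. Write $P(j)=\mathbb P(\mathrm{Bin}(n,\varepsilon)=j)$.

**Lemma A.2 (A small exact correction).** *There is a function $\phi$ on $\{0,\dots,n\}^2$ such that:*

1. *$|\phi(k,j)-G(k+j)|\le\zeta$ for all $k,j$, and $\phi(0,0)=M$;*
2. *$\phi(k,j)=0$ whenever $k>K$;*
3. *$\sum_{j=0}^nP(j)\phi(k,j)D(j)=0$ for every $k$ and every polynomial $D$ of degree at most $d$.*

*Proof.* Let $\mathcal J=\{J,\dots,J+d\}$, and let $(\lambda_j)_{j\in\mathcal J}$ be the Lagrange basis polynomials for these nodes. Put $\phi(k,j)=G(k+j)+\chi(k,j)$, where

$$\chi(k,j)=-\frac1{P(j)}\sum_{i=0}^KP(i)\,G(k+i)\,\lambda_j(i)\quad(j\in\mathcal J)\tag{7}$$

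and $\chi(k,j)=0$ for $j\notin\mathcal J$. The second claim is immediate, and $\phi(0,0)=M$ because $0\notin\mathcal J$. The sum in the third claim equals

$$\sum_{i=0}^KP(i)\,G(k+i)\Big[D(i)-\sum_{j\in\mathcal J}\lambda_j(i)D(j)\Big]=0.$$

It remains to bound $\chi$. If $j+1\le\varepsilon n/2$, then

$$\frac{P(j+1)}{P(j)}=\frac{(n-j)\varepsilon}{(j+1)(1-\varepsilon)}\ge\frac{\varepsilon n}{j+1}\ge2.$$

Every node is at most $\kappa n/4\le\varepsilon n/2$. Therefore $\sum_{i\le K}P(i)/P(j)\le2^{K+1-J}$ for $j\in\mathcal J$. Also, for $0\le i\le n$ and $0\le r\le d$,

$$|\lambda_{J+r}(i)|\le\frac{n^d}{r!\,(d-r)!}\le\Big(\frac{2en}d\Big)^d\le\Big(\frac e{16\delta}\Big)^{32\delta n}.$$

The last step uses that $(2en/x)^x$ increases on $(0,2n]$. Since $G\le4^K$, condition (6) gives

$$|\chi(k,j)|\le2^{3\delta n+2-\kappa n/8}\Big(\frac e{16\delta}\Big)^{32\delta n}\le\zeta.\qquad\square$$

### A.3 The mixture

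The variables are $x_{i,b,a}$ for $i\in[n]$ and $b,a\in\{0,1\}$. Clause $(i,b)$ is $x_{i,b,0}\vee x_{i,b,1}$. We call the four variables with first index $i$ a *group*.

Assign to each $y\in[N]$ a word $\omega^y\in(\{0,1\}^2)^n$, with symbols $\omega^y_i=(b^y_i,a^y_i)$. The words are arbitrary until Lemma A.6. Define the feasible assignment $x^y$ by

$$x^y_{i,b,a}=\mathbf 1\{a=a^y_i\}.$$

Let $q_y$ be the distribution obtained from $x^y$ by overwriting each clause with $00$ independently with probability $\varepsilon$.

Call the $n$ clauses $(i,b^y_i)$ *marked for $y$*. Let $k_y(x)$ and $j_y(x)$ count the violated marked and unmarked clauses. Define a signed measure and a set containing its support:

$$\sigma_y(x)=\phi\big(k_y(x),j_y(x)\big)\,q_y(x),\qquad \Omega_y=\{x:q_y(x)>0,\ k_y(x)\le K\}.$$

**Lemma A.3 (Vanishing marginals).** *If $\xi$ reveals variables in at most $d$ groups, then $\sigma_y(\xi)=0$.*

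*Proof.* Under $q_y$, condition on the set of violated marked clauses, and let $k$ be its size. The indicator of agreement with $\xi$ now depends on at most $d$ violation indicators of unmarked clauses. It is therefore a multilinear polynomial of degree at most $d$ in them.

Given $j_y=j$, a monomial of degree $r$ has expectation $\binom jr/\binom nr$. Hence the conditional probability of agreement is a polynomial $D(j)$ of degree at most $d$. The contribution of the conditioned set is a multiple of $\sum_jP(j)\phi(k,j)D(j)$, which vanishes by Lemma A.2. □

In particular, $\sigma_y$ has total mass zero. Since $w\ge1$, Lemma A.2 also gives

$$(1-\zeta)\,w(k+j)\le1+\phi(k,j)\le(1+\zeta)\,w(k+j).\tag{8}$$

Thus $q_y+\sigma_y$ is a probability distribution.

Let $\mu$ make the clauses independent, with probability $\varepsilon$ on $00$ and $(1-\varepsilon)/3$ on each other pattern. This component provides full support. Define

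$$p_Y=\frac1{N+1}\Big(\mu+\sum_{y=1}^Nq_y+\sum_{y\in Y}\sigma_y\Big).\tag{9}$$

**Lemma A.4 (Conditional probabilities and feasible mass).** *For any choice of words, properties 1 and 2 of Proposition 3.2 hold.*

*Proof.* A conditional probability under a mixture is a convex combination of the conditional probabilities under the components that give $z$ positive mass. It therefore suffices to check (5) for each such component.

Put $s=|S|$. Under $\mu$ and $q_y$, the probability in (5) is $\varepsilon^s$. Suppose $z$ violates $t$ clauses. By (8), the probability under $q_y+\sigma_y$ is within a factor $\beta$ of

$$\varepsilon^s\,\frac{w(t+s)}{\mathbb E\,w(t+Z)},\qquad Z\sim\mathrm{Bin}(s,\varepsilon).$$

Lemma A.1 places this quantity in $[\varepsilon^{s+\vartheta},\varepsilon^s]$, which proves (5).

Both $\mu$ and $q_y$ give $\mathcal F$ mass $(1-\varepsilon)^{2n}$. The distribution $q_y+\sigma_y$ gives it $M+1$ times this mass, all at $x^y$. For nonempty $Y$, the conditional mass outside $\{x^y:y\in Y\}$ is thus at most

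$$\frac{N+1-|Y|}{N+1+|Y|M}\le\frac NM.\qquad\square$$

### A.4 What one pass can reveal

Call $\xi$ *wide* if it reveals variables in at least $d$ groups. For wide $\xi$, let $\mathcal L(\xi)$ be the set of $y$ such that $\xi$ has a completion in $\Omega_y$. For other $\xi$, put $\mathcal L(\xi)=\varnothing$.

**Lemma A.5 (Wide inputs constrain the word).** *From a wide $\xi$ one can read off a set $I$ of $d$ groups and symbols $(f_i)_{i\in I}$ such that every $y\in\mathcal L(\xi)$ satisfies*

$$\big|\{i\in I:\omega^y_i=f_i\}\big|\le K.\tag{10}$$

*Proof.* Choose $d$ groups containing a visible variable, and one visible variable $x_{i,b,a}$ in each. Put $f_i=(b,a)$ if its value is $0$, and $f_i=(b,1-a)$ if its value is $1$.

Let $x\in\Omega_y$ complete $\xi$, and suppose $\omega^y_i=f_i$. The visible value cannot be $1$, because then $a\ne a^y_i$ and $q_y(x)=0$. So it is $0$, and $(b,a)=(b^y_i,a^y_i)$. The marked clause of group $i$ has therefore been overwritten with $00$. This happens in at most $K$ groups. □

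**Lemma A.6 (Short lists).** *The words can be chosen so that $|\mathcal L(\xi)|\le\Lambda$ for every $\xi$.*

*Proof.* Choose them independently and uniformly. For fixed $(I,f)$, the count in (10) is $\mathrm{Bin}(32K,1/4)$. By Hoeffding's inequality, it is at most $K$ with probability at most $\exp(-2(7K)^2/(32K))\le e^{-3K}$.

There are at most $5^n$ pairs $(I,f)$, and $N\le4^K$. The probability that some pair admits $\Lambda$ indices satisfying (10) is at most

$$5^n\big(4^Ke^{-3K}\big)^\Lambda\le5^ne^{-K\Lambda}\le5^ne^{-2n}<1.\qquad\square$$

*Proof of Proposition 3.2.* Take the words of Lemma A.6. By Lemma A.4, only property 3 remains. The complete assignment $x^y$ is wide and belongs to $\Omega_y$, so $y\in\mathcal L(x^y)$.

The denoiser at $\xi$ is determined by the masses of $\xi$ and of its extensions by one variable. Suppose $y\notin\mathcal L(\xi)$. If $\xi$ is not wide, all these partial assignments reveal variables in at most $d$ groups. If $\xi$ is wide, none has a completion in $\Omega_y$. In both cases $\sigma_y$ gives them mass zero, so the denoisers of $p_{\{y\}}$ and $p_\varnothing$ agree.

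Finally, every wide input of a pass extends its first wide input. Its list is therefore contained in that first list, which has at most $\Lambda$ elements. □

## B Proof of the lower bound

**Lemma B.1 (Admissibility).** *Suppose (5) holds, $\beta\varepsilon\le\kappa$, and $\alpha\beta<\bar h\le\varepsilon^\vartheta/\beta$. Then every $p_Y$ is $(\kappa,\alpha)$-admissible with the same envelope $h_S(u)=\bar h\,\varepsilon^{|S|}\mathbf 1\{u=0\}$.*

*Proof.* By (5) with $|S|=1$, each clause fails with probability at most $\kappa$ given all other variables. Averaging shows that each repaired clause fails again with probability at most $\kappa$. The other clauses are unchanged and remain satisfied. This proves (C).

The lower bound in (5) shows that $h_S$ is an envelope. The repair set consists of the violated clauses, so the values to be replaced are always $u=0$. The upper bound in (5) gives $\mathrm{acc}(x)\ge\bar h/\beta>\alpha$. □

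We also use the estimate

$$\prod_{j=1}^K\Big(1+\frac\vartheta j\Big)\ge\exp\Big(\sum_{j=1}^K\frac{\vartheta}{j+\vartheta}\Big)\ge\Big(\frac K{1+\vartheta}\Big)^\vartheta.\tag{11}$$

*Proof of the lower bound in Theorem 3.1.* Put $\theta_0=\log\alpha_0/\log\kappa$, so that $\theta\ge\theta_0>0$. Define

$$c_1=\frac{\delta\theta_0}{5(1+\theta_0)},\qquad A=\frac{(1-\rho)^2(1-\sqrt{\alpha_0})}{8\Lambda}.$$

Choose $c\le c_1$ with $A(c_1/c)^{\theta_0}\ge3$. Set

$$n=\lfloor m/2\rfloor,\qquad\varepsilon=\kappa/\beta,\qquad\vartheta=\theta-1/m.$$

For large $m$, we have $\varepsilon\ge\kappa/2$ and $\theta_0/2\le\vartheta\le\delta m/5\le K$. Moreover,

$$\varepsilon^\vartheta/\beta^2=\alpha\,\kappa^{-1/m}\beta^{-\vartheta-2}>\alpha,$$

because $\vartheta\le m$ and $\log\beta$ is exponentially small. Lemma B.1 therefore applies with $\bar h=\varepsilon^\vartheta/\beta$.

Let $M$ equal the right side of (4). By (11) and $m^{1/m}\le2$,

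$$M\ge\frac{1-\sqrt{\alpha_0}}2\Big(\frac K{1+\theta}\Big)^\theta\ge\frac{1-\sqrt{\alpha_0}}2\Big(\frac{c_1m}\theta\Big)^\theta.$$

Our choice of $c$ and the assumption $\theta\le cm$ give

$$\frac{(1-\rho)^2}{4\Lambda}M\ge3\Big(\frac{cm}\theta\Big)^\theta\ge3.\tag{12}$$

In particular, $N=\lfloor(1-\rho)M/2\rfloor$ is at least one. Apply Proposition 3.2 with these parameters.

Consider a valid sampler that uses $Q$ expected passes on $p_\varnothing$. Let $\mathcal E$ be the union of the lists of all its denoiser inputs and of its output in that run. Treating the output as one extra pass gives $\mathbb E|\mathcal E|\le\Lambda(Q+1)$.

Run the sampler on $p_{\{y\}}$ with the same randomness. The constraints and the envelope are unchanged. If $y\notin\mathcal E$, induction over the calls shows that the two runs coincide, and their output is not $x^y$. However, the run on $p_{\{y\}}$ must output $x^y$ with probability at least $1-N/M-\rho\ge(1-\rho)/2$. Hence $\mathbb P(y\in\mathcal E)\ge(1-\rho)/2$ for every $y$.

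Summing over $y$ and using (12),

$$Q\ge\frac{(1-\rho)N}{2\Lambda}-1\ge\frac{(1-\rho)^2}{4\Lambda}M-2\ge\Big(\frac{cm}\theta\Big)^\theta.\qquad\square$$

## C Proof of the upper bound

Here the instance is any admissible one, with arbitrary alphabets and overlapping scopes. Condition (C) gives

$$\mathbb P(\tau>t)\le\mathbb E|R_t|\le m\kappa^t.\tag{13}$$

An *attempt* runs from a fresh draw until a rejection or a feasible assignment. Couple it with uncorrected repair. Put $\mathrm{acc}=1$ on $\mathcal F$, and define

$$\Pi_t=\prod_{s<t}\mathrm{acc}(X_s),\qquad\nu_t(x)=\mathbb E\big[\Pi_t\,\mathbf 1\{X_t=x\}\big],\qquad\pi_t=\nu_t(\mathcal F).$$

Thus $\pi_t$ is the probability that the attempt succeeds within $t$ repairs. Its overall success probability is $\pi=\mathbb E\,\Pi_\tau\ge\pi_t$.

The first lemma is the exactness invariant of Anonymous (2026, Theorem D.7), in the form we need.

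**Lemma C.1 (Distribution of a surviving attempt).** *For each $t$ there are $\gamma_{t,S}\ge0$ with $\nu_t=\sum_S\gamma_{t,S}\,p\,\mathbf 1_{E_S}$.*

*Proof.* We have $\nu_0=p$, and $E_S=\Omega$ when $S$ contains all constraints. For the inductive step, restrict a term $p\,\mathbf 1_{E_R}$ to $\{\mathrm{Res}=S\}$. For $S=\varnothing$ this gives $p\,\mathbf 1_{\mathcal F}$, which stays fixed. For $S\ne\varnothing$, multiplying by $\mathrm{acc}$ and using (2) gives

$$p(z)\,\mathbf 1\{z\in E_S\}\,f_{R,S}(u)\,h_S(u).$$

Summing over $u$ and redrawing the block yields a nonnegative multiple of $p\,\mathbf 1_{E_S}$. □

Since every $E_S$ contains $\mathcal F$, the density $\nu_t/p$ attains its maximum everywhere on $\mathcal F$. Hence the output is exactly $p_{\mathcal F}$, and

$$\nu_t\le\frac{\pi_t}{p(\mathcal F)}\,p.\tag{14}$$

Write $\psi(r)=r\log(e/r)$. On $[0,1]$ this function is increasing and concave, dominates the binary entropy, and satisfies $\psi(rr')\le\psi(r)\psi(r')$. Put $C_\kappa=\sum_{j\ge0}\psi(\kappa^j)<\infty$.

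**Lemma C.2 (Success probability).** *For every integer $L\ge0$,*

$$\pi_L\ge\alpha^L\max\big\{1-m\kappa^L,\ \exp\big(-C_\kappa m\,\psi(\kappa^L)\big)\big\}.$$

*Proof.* The first bound follows from $\Pi_L\ge\alpha^L$ and (13).

For the second, put $\Gamma=\alpha^{-L}\pi_L/p(\mathcal F)$. By $\Pi_L\ge\alpha^L$ and (14), the distribution of $X_L$ is at most $\Gamma p$ pointwise. Restricting a measure to an event preserves this bound. So does redrawing a fixed block from its conditional distribution, since that operation preserves $p$. Apply these operations along any fixed sequence $S_L,\dots,S_t$ with $S_t=\varnothing$. We obtain

$$\mathbb P(R_L=S_L,\dots,R_t=S_t)\le\Gamma\,p(\mathcal F)=\alpha^{-L}\pi_L.\tag{15}$$

We now find a likely sequence. Subadditivity of Shannon entropy over the constraints, concavity, and (13) give $H(R_s)\le m\psi(\kappa^s)$. Therefore, for every $t$,

$$H(R_L,\dots,R_t)\le H_*:=C_\kappa m\,\psi(\kappa^L).$$

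Some value of this sequence has probability at least $e^{-H_*}$. Choose $t$ with $m\kappa^t<e^{-H_*}$. By (13), that value must end in $\varnothing$, and (15) proves the claim. □

**Lemma C.3 (Total number of checks).** *Let $T$ count the repair sets computed over all attempts. For every integer $L\ge0$,*

$$\mathbb ET\le\frac{m\kappa^L}{(1-\kappa)\,\pi}+\frac{\alpha^{-L}}{1-\alpha}.$$

*Proof.* One attempt computes $\mathbb E\sum_{t=0}^\tau\Pi_t$ repair sets in expectation. Attempts are independent, so Wald's identity gives $\mathbb ET=\pi^{-1}\,\mathbb E\sum_{t=0}^\tau\Pi_t$.

Bound the terms with $t<\tau-L$ by one. For the others use $\Pi_t\le\alpha^{-(\tau-t)}\Pi_\tau$. Then

$$\sum_{t=0}^\tau\Pi_t\le(\tau-L)_++\frac{\alpha^{-L}}{1-\alpha}\,\Pi_\tau.$$

Take expectations, using $\mathbb E(\tau-L)_+\le m\kappa^L/(1-\kappa)$ from (13). □

*Proof of the upper bound in Theorem 3.1.* Initialization takes one pass. Each nonempty repair set takes one pass to evaluate $p(u\mid z)$ and one to repair or restart. The sampler therefore uses at most $2T$ passes.

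For $r>1$, let $L$ be the least integer with $\kappa^L\le1/r$. Then $\alpha^{-L}=\kappa^{-L\theta}\le(r/\kappa)^\theta$.

First take $r=2m$. Lemma C.2 gives $\pi\ge\alpha^L/2$, and Lemma C.3 yields

$$\mathbb ET\le\Big(\frac1{1-\kappa}+\frac1{1-\alpha}\Big)\Big(\frac{2m}\kappa\Big)^\theta.$$

Next take $r=v\log v$, where $v=m/\theta\ge e$. Then $m\kappa^L\le\theta$ and

$$m\,\psi(\kappa^L)\le\theta\,\frac{\log(ev\log v)}{\log v}\le3\theta.$$

The same two lemmas give

$$\mathbb ET\le\Big(\frac{\theta e^{3C_\kappa\theta}}{1-\kappa}+\frac1{1-\alpha}\Big)\Big(\frac{v\log v}\kappa\Big)^\theta.$$

Since $\alpha\le\alpha_0$ and $\theta\ge\theta_0$, all prefactors can be absorbed into $C^\theta$. □

**Remark C.4 (Contraction alone).** For $L=0$, the proof of Lemma C.2 does not use (A), and $\pi_0=p(\mathcal F)$. Thus (C) alone implies $p(\mathcal F)\ge e^{-C_\kappa m}$. Ordinary rejection sampling then needs at most $e^{C_\kappa m}$ expected passes.

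## D Proof of the computational lower bounds

We replace the random words of Lemma A.6 by a code with an efficient decoder. We use the following result, obtained by concatenating Reed–Solomon and Hadamard codes (Guruswami & Sudan, 2000).

> For every fixed $\delta>0$ and every $k$, there is an $\mathbb F_4$-linear code $\mathbb F_4^k\to\mathbb F_4^{n_0}$ with $n_0=\mathrm{poly}(k)$ and deterministic $\mathrm{poly}(k)$-time algorithms for encoding and list decoding. The decoder lists all messages whose codewords agree with a given word in at least $(1/4+\delta)n_0$ positions.

Let $\Phi$ be a CNF formula of fixed width on $\ell$ variables, where we may assume $\ell$ is even. Identify $\mathbb F_4$ additively with $\{0,1\}^2$. Index the components by the $N=2^\ell$ assignments $y\in\{0,1\}^\ell$. Let $Y$ be the set of solutions of $\Phi$, and put $M=4N$.

For a multiple $n$ of $n_0$, let $\omega^y$ be the codeword of $y$ repeated $n/n_0$ times. Define $p_Y$ by (9), viewed as a distribution on $m=2n$ tokens. Below we choose rational $\varepsilon,\vartheta$ of bit length $O(\log n)$ so that (4) holds. We also ensure that $n$ exceeds the time needed to evaluate $\Phi$, encode one message, or decode one word of length $n_0$. Lemmas A.3–A.5 and B.1 hold for these words.

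**Lemma D.1 (An efficient exact denoiser).** *For a wide $\xi$, a superset of $\mathcal L(\xi)$ can be listed in time $n^{O(1)}$. For every partial assignment of tokens, $p_Y(\xi)$ can be computed exactly in time $n^{O(1)}$. Both exponents are absolute constants.*

*Proof.* Take $(I,f)$ from Lemma A.5. For each $s\in\mathbb F_4\setminus\{0\}$ and $t\in\mathbb F_4$, form the word equal to $f_i+s$ on $I$ and to $t$ elsewhere. By (10), for every $y\in\mathcal L(\xi)$, one of these twelve words agrees with $\omega^y$ in at least

$$\frac{d-K}3+\frac{n-d}4=\frac n4+\frac{7K}3\ge\Big(\frac14+\delta\Big)n$$

positions. One of its $n/n_0$ segments has at least the same fraction of agreements. Decoding every segment of all twelve words proves the first claim.

For the second, consider the three terms of (9). The term $\mu(\xi)$ is an explicit product.

Suppose $\xi$ reveals $s_0$ tokens equal to $00$ and $s_1$ other tokens. Then $\sum_yq_y(\xi)$ equals $\varepsilon^{s_0}(1-\varepsilon)^{s_1}$ times the number of $y$ for which $x^y$ matches those $s_1$ tokens. This number is zero if a token is $11$. Otherwise each of the $s_1$ tokens prescribes one bit $a^y_i$, which is an $\mathbb F_2$-linear function of $y$. Gaussian elimination counts the solutions.

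The last term is $\sum_{y\in Y}\sigma_y(\xi)$. It vanishes if $\xi$ is not wide. Otherwise only indices in $\mathcal L(\xi)$ contribute. List a superset, remove duplicates, and keep the solutions of $\Phi$. For each of them,

$$\sigma_y(\xi)=q_y(\xi)\;\mathbb E\,\phi(k+Z_1,\ j+Z_2).$$

Here $k$ and $j$ count the visible violated marked and unmarked clauses. The independent binomial variables $Z_1$ and $Z_2$ count violations among the masked ones. This is a sum of $O(n^2)$ rational terms of polynomial bit length, computable from (7). □

The denoiser is a ratio of such masses. Consequently there is an absolute $C_0$ such that, for large $\ell$, a denoiser circuit can be constructed in time $m^{C_0}$. Enlarge $C_0$ so that listing and testing the candidates for one input also takes at most this time.

*Proof of Theorem 4.1.* With the parameters below, $p_Y$ is admissible whether or not $\Phi$ is satisfiable. Run the assumed sampler, stopping it after ten times its expected time bound. If it outputs $x$, list a superset of $\mathcal L(x)$, and accept if the list contains a solution of $\Phi$.

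This procedure never accepts an unsatisfiable formula. If $\Phi$ is satisfiable, the target gives $\{x^y:y\in Y\}$ mass at least $3/4$. Since $y\in\mathcal L(x^y)$, the procedure accepts with probability at least $3/4-1/3-1/10>0.3$. A constant number of repetitions gives a one-sided bounded-error algorithm.

*Part 1.* Choose a rational $\vartheta$ with $\max\{C_0,\theta-\eta\}<\vartheta<\theta$. Since $\kappa^\vartheta>\alpha$, there are rationals $\varepsilon\in[\kappa/2,\kappa)$ and $\bar h$ with $\alpha<\bar h<\varepsilon^\vartheta$. As $\beta\to1$, Lemma B.1 applies for large $n$.

By (11), condition (4) holds with $M=4\cdot2^\ell$ for a multiple $n=\Theta(2^{\ell/\vartheta})$ of $n_0$. The total time is

$$O\big(m^{\max\{C_0,\theta-\eta\}}\big)=O\big(2^{(1-\eta')\ell}\big),\qquad \eta'=1-\frac{\max\{C_0,\theta-\eta\}}{\vartheta}>0.$$

The constant $\eta'$ does not depend on the width of $\Phi$. This contradicts randomized SETH.

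*Part 2.* Let $\Phi$ be a 3-CNF formula. Put $\varepsilon=\kappa/2$, $\vartheta=\ell+3$ and $\bar h=\varepsilon^\vartheta/2$. Choose $n=\mathrm{poly}(\ell)$ large enough that also $K\ge\vartheta$ and $\exp(-m^\eta)<\varepsilon^\vartheta/4$.

The first $\vartheta$ factors of the product in (4) are at least two. Its right side is therefore at least $2^{\vartheta-1}=M$. Since $\beta\le2$, Lemma B.1 applies. A polynomial-time sampler would thus place 3-SAT in RP. □

## E Further related work

**Correcting local updates.** The certificate, the envelope and the corrected sampler studied here are due to Anonymous (2026). They build on PRS (Guo et al., 2019) and on corrected local resampling for graphical models (Feng et al., 2021). The hardness result in Anonymous (2026, Proposition C.10) concerns product distributions and needs a large dependency degree. Our instances have degree zero, so their difficulty comes entirely from the data distribution.

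**Sampling with imperfect guidance.** Rohatgi et al. (2025) show that backtracking can prevent errors from compounding when an approximate value function is available. Zhu & Lu (2026) give lower bounds exponential in the horizon when only a per-step error is bounded. In our setting the sampler may choose any mask, and the effective horizon of $\log m/\log(1/\kappa)$ rounds arises from the scales of the violation count.

**Lower bounds for diffusion oracles.** Anari et al. (2024) bound the parallel depth of unconditional sampling from exact marginals. Xun & Price (2026) and Chen & Wang (2026) bound its query complexity, using approximate oracles that may conceal a planted perturbation by returning the unperturbed answer. An exact denoiser has no such freedom, which is why we need Lemma A.2.

**Sources of the techniques.** The division into inputs that see no perturbation and inputs that identify few components follows the outline of Gupta et al. (2024). Anari et al. (2024) and Broadrick et al. (2025) use affine structure to obtain distributions with tractable marginals. Lemma A.3 uses the symmetrization of Minsky & Papert (1969). Restoring exact orthogonality to low-degree polynomials by a small correction is a familiar step in constructions of dual polynomials (Razborov & Sherstov, 2010).
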